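\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\d}{\mathrm d}
\newcommand{\dr}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\sS}{\mathscr S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
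\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A fixed-point proof of the martingale formula]
{A fixed-point proof of the martingale formula\\ for non-convex multi-species spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Boursier and Mourrat for the limit free energy of multi-species Ising spin glasses with external fields and a possibly non-convex covariance. Earlier proofs go through convexity in the path variable, a Hopf formula, and a duality argument. We use none of these. Both bounds are read off from a single interpolation identity, whose free parameter is selected by Brouwer's theorem. The overlap concentration behind this identity also receives a new proof: an integration by parts shows that the overlaps at consecutive levels are nearly uncorrelated, while a martingale estimate shows that they are nearly equal.
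\end{abstract}
\maketitle

\section{Introduction}

The purpose of this paper is to give a short and self-contained proof of the main theorem of Boursier and Mourrat \cite{BM}, which computes the free energy of mean-field models with several species of $\pm1$ spins in external fields. When the covariance is convex, this free energy is described by the Parisi formula \cite{BCMT,Gue,Pan,Tal}, and it can be rewritten as an infimum over martingales \cite{CIM25,Mou25}. Without convexity the Parisi formula may fail \cite{Mou21}. The case of zero field was settled in \cite{CIM26}, and it was then shown in \cite{BM} that the infimum over martingales remains correct for every covariance and every field.

We begin with the model. Given a finite set $\sS$ of species, we split $\{1,\ldots,N\}$ into sets $(I_{N,s})_{s\in\sS}$, and we suppose that $\lambda_{N,s}:=|I_{N,s}|/N$ tends to some $\lambda_s>0$ for each $s$. The overlap of $\si,\si'\in\{-1,1\}^N$ is the vector $R(\si,\si')\in\R^\sS$ with coordinates
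\[
 R_s(\si,\si'):=\frac1N\sum_{i\in I_{N,s}}\si_i\si_i'.
\]
The function $\xi:\R^\sS\to\R$ is an everywhere absolutely convergent power series with nonnegative coefficients and $\xi(0)=0$, and $H_N$ is a centered Gaussian field with $\E[H_N(\si)H_N(\si')]=N\xi(R(\si,\si'))$. For $t\ge0$ and $h\in\R^\sS$, the free energy is
\[
 \overline F_N:=-\frac1N\E\log\sum_{\si\in\{-1,1\}^N}2^{-N}
 \exp\Bigl(\sqrt{2t}H_N(\si)-Nt\xi(\lambda_N)+\sum_sh_s\sum_{i\in I_{N,s}}\si_i\Bigr).
\]
Products such as $\lambda z$, and inequalities between vectors, are taken coordinate by coordinate. We set $\one:=(1,\ldots,1)$, and we use ``increasing'' in the weak sense.

To describe the limit, we fix $T\in(0,\infty)^\sS$ and independent Brownian motions $(B_s)_{s\in\sS}$. An element of $\cM_T$ is a family $\al=(\al_s)_{s\in\sS}$ in which $\al_s$ is a $[-1,1]$-valued martingale on $[0,T_s]$ for the completed filtration of $B_s$. Such a martingale starts from a deterministic value and has a continuous version, which we always choose. Hence
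\[
 a_{\al_s}(v):=\E[\al_s(v)^2]
\]
is continuous and increasing in $v$. Let $I(x):=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, $|x|\le1$, be the Legendre transform of $\log\cosh$. For $\al\in\cM_T$ and $z\in[0,1]^\sS$, we put
\begin{align*}
 c(\al_s)&:=\E\bigl[I(\al_s(T_s))-\sqrt2\,\al_s(T_s)B_s(T_s)\bigr]+\int_0^{T_s}(1-a_{\al_s}(v))\,\d v,\\
 \cC(\al)&:=\sum_s\lambda_s\bigl(c(\al_s)-h_s\al_s(0)\bigr),\\
 K_\al(z)&:=t\xi(\lambda z)-\sum_s\lambda_s\int_0^{T_s}(z_s-a_{\al_s}(v))_+\,\d v.
\end{align*}

\begin{theorem}[Martingale formula {\cite[Theorem~1.1]{BM}}]\label{t.main}
Let $t\ge0$, $h\in\R^\sS$, and let $T\in(0,\infty)^\sS$ satisfy $T\ge t\nabla\xi(\lambda)$. Then
\begin{equation}\label{e.main}
 \lim_{N\to\infty}\overline F_N=\inf_{\al\in\cM_T}\cJ(\al),
 \qquad\text{where }\ \cJ(\al):=\cC(\al)+\max_{z\in[0,1]^\sS}K_\al(z),
\end{equation}
and the infimum is a minimum.
\end{theorem}

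Three earlier works are closest to this one. In \cite{BM}, the configurations are sorted into \emph{slices} of fixed magnetization. On a slice, the free energy, enriched by a hierarchical field encoded by a path, nearly solves a Hamilton--Jacobi equation. The initial condition is shown to be convex in the path, the theory of viscosity solutions gives a Hopf formula, and convex duality converts it into \eqref{e.main}. Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} extend the theorem to general spins and dispense with viscosity solutions. They prove convexity at finite $N$, from a Brascamp--Lieb inequality with matrix weights, and again reach \eqref{e.main} by duality. Camilli, Contucci and Mingione \cite{CCM} replace the equation by an adaptive interpolation with finitely many levels. They arrive at a formula of Hopf type, and one of their two bounds relies on the convexity in the path from \cite{CIM26,Ho}. All three works obtain the concentration of the overlap by the method of Aronow and Lopatto \cite{AL}.

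The proof below needs no convexity in the path, no Hopf formula and no duality theory, and its concentration step takes about a page. Besides standard calculus (It\^o's formula, Gaussian integration by parts, ordinary differential equations) and the theorems of Brouwer and Helly, it quotes two classical inequalities, \eqref{e.BL} and \eqref{e.max}. We prove Theorem~\ref{t.main} in full, but we do not revisit the further results of \cite{BM} on the enriched model and its Hamilton--Jacobi equation.

\medskip

\noindent\textbf{Proof ideas.} We work on a slice and add a Gaussian field with $L$ levels, whose variances are $q_1\le\cdots\le q_{L-1}$. This gives a free energy $F(\tau,q)$, which we want to know at $(t,0)$ and can compute when $\tau=0$. For every increasing sequence $z=(z_j)$ of trial overlaps, an interpolation produces an endpoint $Q(z)$ such that
\begin{equation}\label{e.idea}
 F(t,0)=F(0,Q(z))+\frac1L\sum_j\bigl(t\xi(\lambda z_j)-Q_j(z)\cdot\lambda z_j\bigr)+o(1).
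\end{equation}
Adaptive interpolation is due to Barbier and Macris \cite{BaMa}, and the secant velocity that leads to \eqref{e.idea} is the one used in \cite{CCM}. There, the unknown endpoint is bounded by the worst case, which gives one inequality.

Our first observation is that $Q$ is \emph{continuous}, so that $z$ can be chosen as a function of its own endpoint. Given a martingale $\al$, we solve $z_{j,s}=a_{\al_s}(Q_{j,s}(z))$, and \eqref{e.idea} gives the upper bound by $\cJ(\al)$. For the lower bound, we let $\al^z$ be the optimal one-spin martingale at $Q(z)$, and we find $z$ such that most of the $z_j$ nearly maximize $K_{\al^z}$. Both choices are supplied by Brouwer's theorem. The second is a variant of the argument behind Ky Fan's minimax inequality \cite{Fan}, combined with a rearrangement inequality that also appears in \cite{BM}.

The identity \eqref{e.idea} requires the overlap to concentrate at most levels. We take from \cite{AL} the key fact that the Gaussian data are log-concave given a sampled configuration, and from \cite{BM} the use of permutations of a slice to remove this conditioning. In those works, the Brascamp--Lieb inequality is applied to a nonlinear observable averaged over blocks of levels, and the resulting Hessians must then be estimated. Our second observation is that a \emph{linear} observable suffices. We integrate by parts against it, as one does to derive the Ghirlanda--Guerra identities \cite{GG}; see \cite{EA} for a recent derivation of such identities without perturbation, in another model. It turns out that the mean overlap $Y_j$ between the sample and a replica at level $j$ is nearly uncorrelated with $Y_{j-1}$. On the other hand, $Y_j$ is close to $Y_{j-1}$ for most $j$, because conditional magnetizations are bounded martingales. So $Y_j$ has a small variance.

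\medskip

\noindent\textbf{Organization of the paper.} Section~\ref{s.levels} introduces $F$ and computes its derivatives, and Section~\ref{s.conc} proves the concentration estimate. Section~\ref{s.initial} evaluates $F$ at $\tau=0$. The identity \eqref{e.idea} is established in Section~\ref{s.interp}, and the two fixed-point arguments are carried out in Section~\ref{s.proof}. Throughout, $\xi$, $t$, $h$ and $T$ are as in Theorem~\ref{t.main}, the constants $C$ depend only on them and on $\sS$, and $N$ is large enough for every $I_{N,s}$ to be nonempty.

\medskip

\noindent\textbf{Statement of AI use.} This paper was written by an AI model. It has not been refereed or formally verified.

\section{The free energy with finitely many levels}\label{s.levels}

In this section, we set up the usual Parisi recursion for a system of $N$ spins, together with the probability measure that it induces. The material is standard, and our presentation is a discrete version of the one in \cite{AL,BM}.

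\subsection{Definitions}

We fix an integer $L\ge2$ and a nonempty set $\Omega\subseteq\{-1,1\}^N$. Let $\cQ$ be the set of $q=(q_1,\ldots,q_{L-1})\in(\R^\sS)^{L-1}$ such that
\[
 0=:q_0\le q_1\le\cdots\le q_{L-1}\le q_L:=T.
\]
We write $H_N$ as a linear function of a standard Gaussian vector $g_0$, and we take further independent standard Gaussian vectors $g_1,\ldots,g_L$ in $\R^N$. For $\tau\ge0$, $q\in\cQ$ and $1\le j\le L$, we set
\[
 G_{j,s}(\si):=\sum_{i\in I_{N,s}}g_{j,i}\si_i,\qquad
 b_{j,s}:=\sqrt{2(q_{j,s}-q_{j-1,s})},\qquad
 W_j:=\sum_sb_{j,s}G_{j,s}.
\]
The energies $X_0:=\sqrt{2\tau}H_N$ and $X_j:=X_{j-1}+W_j$ are viewed as random vectors in $\R^\Omega$. For $x\in\R^\Omega$, we define recursively
\begin{equation}\label{e.recursion}
 U_L(x):=\log\sum_{\si\in\Omega}2^{-N}e^{x(\si)},\qquad
 U_{j-1}(x):=\frac Lj\log\E\exp\Bigl(\frac jLU_j(x+W_j)\Bigr),
\end{equation}
and we put
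\[
 F_\Omega(\tau,q):=\tau\xi(\lambda_N)+\lambda_N\cdot T-\frac1N\E\,U_0(X_0).
\]
When $q=0$, only $W_L$ is nonzero and $U_0=U_L+N\lambda_N\cdot T$, so that
\begin{equation}\label{e.zero}
 F_\Omega(\tau,0)=-\frac1N\E\log\sum_{\si\in\Omega}2^{-N}\exp\bigl(\sqrt{2\tau}H_N(\si)-N\tau\xi(\lambda_N)\bigr).
\end{equation}
By backward induction, $U_j$ is smooth in $x$ and in the amplitudes $b_{k,s}$, and its derivatives of positive order are bounded in $x$, locally uniformly in the amplitudes. This justifies the differentiations below, and it shows that $F_\Omega$ is a smooth function of $\sqrt{2\tau}$ and of the amplitudes.

\subsection{The tilted measure}

Let $\bP$ be the law of $(g_0,\ldots,g_L,\si)$ whose density, relative to the Gaussian measure times the counting measure on $\Omega$, is
\begin{equation}\label{e.density}
\begin{split}
 &\prod_{j=1}^Le^{\frac jL(U_j(X_j)-U_{j-1}(X_{j-1}))}\cdot2^{-N}e^{X_L(\si)-U_L(X_L)}\\
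 &\hspace{4cm}=2^{-N}\exp\Bigl(X_L(\si)-\frac1L\sum_{j=0}^{L-1}U_j(X_j)\Bigr).
\end{split}
\end{equation}
By \eqref{e.recursion}, the $j$-th factor of the product is the conditional density of $g_j$ given $g_0,\ldots,g_{j-1}$, and the last factor is the conditional law of $\si$. The law of $g_0$ is unchanged. The symbols $\bE$, $\Var$ and $\Cov$ refer to $\bP$.

Let $\cF_j$ be generated by $g_0,\ldots,g_j$, and let $\pi_j\in\R^\Omega$ be the conditional law of $\si$ given $\cF_j$. For $\varphi\in\R^\Omega$, the mean of $\varphi$ under $\pi_j$ is $\pi_j\cdot\varphi$, and we denote its variance by $\Var_{\pi_j}(\varphi)$. For a function $\Gamma$ of two configurations, we write $\langle\Gamma\rangle_j$ for its mean under $\pi_j\otimes\pi_j$, and $\Gamma_\si:=\Gamma(\si,\cdot)\in\R^\Omega$. Conditioning on $\cF_j$ gives
\begin{equation}\label{e.replica}
 \bE[\pi_j\cdot\Gamma_\si]=\bE\langle\Gamma\rangle_j.
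\end{equation}
Finally, we set $M_{j,i}:=\bE[\si_i\mid\cF_j]$ and $p_j=p_j(\tau,q):=\bE\langle R\rangle_j$. Since $M_{j,i}$ is a martingale in $j$ with values in $[-1,1]$,
\begin{equation}\label{e.p}
 p_{j,s}=\frac1N\sum_{i\in I_{N,s}}\bE[M_{j,i}^2],\qquad\text{and}\qquad
 0\le p_0\le\cdots\le p_L\le\lambda_N.
\end{equation}

\begin{lemma}[Derivatives of the recursion]\label{l.U}
For $0\le j\le L$, the function $U_j$ is convex, and for every $\varphi\in\R^\Omega$,
\begin{equation}\label{e.U}
 \nabla U_j(X_j)=\pi_j,\qquad
 \varphi\cdot\nabla^2U_j(X_j)\varphi\ge\frac jL\Var_{\pi_j}(\varphi).
\end{equation}
\end{lemma}

\begin{proof}
Convexity is propagated through \eqref{e.recursion} by H\"older's inequality. For $j=L$, \eqref{e.U} holds with equality. Assume it at level $j$. Differentiating \eqref{e.recursion} once gives $\nabla U_{j-1}(X_{j-1})=\bE[\pi_j\mid\cF_{j-1}]=\pi_{j-1}$, and differentiating twice gives
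\[
 \varphi\cdot\nabla^2U_{j-1}(X_{j-1})\varphi
 =\bE\bigl[\varphi\cdot\nabla^2U_j(X_j)\varphi\bigm|\cF_{j-1}\bigr]+\frac jL\Var(\pi_j\cdot\varphi\mid\cF_{j-1}).
\]
By the law of total variance, this is at least $\frac jL\Var_{\pi_{j-1}}(\varphi)$.
\end{proof}

\subsection{Integration by parts}

Let $(G,b,k,\Gamma)$ stand either for $(H_N,\sqrt{2\tau},0,\xi(R))$ or for $(G_{k,s},b_{k,s},k,R_s)$. In both cases, $G$ is a Gaussian field with covariance $N\Gamma$ that enters the energy at level $k$ with amplitude $b$. For a fixed $\si$, we thus have $\E[G(\si)X_j]=bN\Gamma_\si$ if $j\ge k$, and $\E[G(\si)X_j]=0$ otherwise.

Let $f=f(\si,X_0,\ldots,X_L)$ be bounded, and smooth with bounded gradient in the energies. We apply Gaussian integration by parts to the product of $f$ and of the right side of \eqref{e.density}, use $\nabla U_j(X_j)=\pi_j$, and sum over $\si$. This yields
\begin{equation}\label{e.ibp}
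 \bE[G(\si)f]=bN\,\bE\Bigl[f\Bigl(\Gamma(\si,\si)-\frac1L\sum_{j=k}^{L-1}\pi_j\cdot\Gamma_\si\Bigr)
 +\sum_{j=k}^L\Gamma_\si\cdot\nabla_{X_j}f\Bigr].
\end{equation}

\begin{proposition}[Derivatives of the free energy]\label{p.derivatives}
For $q$ in the interior of $\cQ$ and $1\le j\le L-1$, we have
\begin{equation}\label{e.derivatives}
 \nabla_{q_j}F_\Omega=\frac{p_j}L\quad(\tau\ge0),\qquad
 \dr_\tau F_\Omega=\frac1L\sum_{k=0}^{L-1}\bE\langle\xi(R)\rangle_k\quad(\tau>0).
\end{equation}
In particular, on all of $\R_+\times\cQ$,
\begin{equation}\label{e.lip}
 |F_\Omega(\tau,q)-F_\Omega(\tau',q')|\le\xi(\lambda_N)|\tau-\tau'|+\max_{j,s}|q_{j,s}-q'_{j,s}|.
\end{equation}
\end{proposition}

\begin{proof}
Each step of \eqref{e.recursion} turns a first derivative into its conditional expectation under $\bP$. Hence $\dr_b\E\,U_0(X_0)=\bE[\pi_k\cdot G]=\bE[G(\si)]$. By \eqref{e.ibp} with $f=1$ and \eqref{e.replica}, the derivative of $N^{-1}\E\,U_0(X_0)$ with respect to $b^2/2$ is
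\[
 \Gamma(\si,\si)-\frac1L\sum_{j=k}^{L-1}\bE\langle\Gamma\rangle_j,
\]
where $\Gamma(\si,\si)$ is the constant $\xi(\lambda_N)$ or $\lambda_{N,s}$. For $G=H_N$, this is the second identity. For the first, note that $q_{j,s}$ enters $b_{j,s}^2/2$ with a plus sign and $b_{j+1,s}^2/2$ with a minus sign. The bound \eqref{e.lip} follows from \eqref{e.p}, from $|\xi(R)|\le\xi(\lambda_N)$, and from the continuity of $F_\Omega$.
\end{proof}

\section{Decorrelation of the levels and concentration}\label{s.conc}

For $m\in[-1,1]^\sS$, let $\Omega_m$ be the set of $\si$ such that $\sum_{i\in I_{N,s}}\si_i=|I_{N,s}|m_s$ for every $s$. When it is nonempty, we call it a slice, and we write $F_m:=F_{\Omega_m}$. For $\kappa>0$, let $\cQ^\kappa$ be the set of $q\in\cQ$ with $q_j-q_{j-1}\ge\kappa\one$ for $1\le j\le L$. The goal of this section is the following estimate.

\begin{proposition}[Concentration at most levels]\label{p.conc}
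Let $\Omega$ be a slice, $\tau\ge0$ and $q\in\cQ^\kappa$, and set $\eta:=L/\sqrt{\kappa N}$. Then
\begin{equation}\label{e.conc}
 \frac1L\sum_{j=1}^{L-1}\bE\bigl\langle|R-p_j|^2\bigr\rangle_j\le\frac2L+5|\sS|\eta.
\end{equation}
Consequently, if $\tau>0$,
\begin{equation}\label{e.hj}
 \Bigl|\dr_\tau F_\Omega-\frac1L\sum_{j=1}^{L-1}\xi(p_j)\Bigr|\le C\Bigl(\frac1L+\eta\Bigr).
\end{equation}
\end{proposition}

We use the Brascamp--Lieb inequality \cite[Theorem~4.1]{BL} only for linear functions. If $V:\R^d\to\R$ is smooth and convex, and if the random vector $\omega$ has a density proportional to $e^{-|\omega|^2/2-V(\omega)}$, then
\begin{equation}\label{e.BL}
 \Var(\ell\cdot\omega)\le|\ell|^2\qquad\text{for every }\ell\in\R^d.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p.conc}]
We fix $1\le j\le L-1$ and a species $s$. We write $r_\si:=R_s(\si,\cdot)$ and
\[
 Y_k:=r_\si\cdot\nabla U_k(X_k)=\frac1N\sum_{i\in I_{N,s}}\si_iM_{k,i}\in[-1,1],
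 \qquad
 S:=\frac{G_{j,s}(\si)}{b_{j,s}}-\frac{G_{j+1,s}(\si)}{b_{j+1,s}}.
\]

\smallskip
\noindent\emph{Step 1: the variance of $S$.}
The energies are linear in $\omega:=(g_0,\ldots,g_L)$, and the functions $U_k$ are convex. By \eqref{e.density}, the inequality \eqref{e.BL} therefore applies to the conditional law of $\omega$ given $\si$. Since $S$ is linear in $\omega$,
\[
 \Var(S\mid\si)\le|I_{N,s}|\bigl(b_{j,s}^{-2}+b_{j+1,s}^{-2}\bigr)\le N/\kappa.
\]
A permutation $\gamma$ of the sites that preserves each species acts on $\Omega$, on the vectors $g_1,\ldots,g_L$, and on $\R^\Omega$ by $(\gamma x)(\gamma\si)=x(\si)$. It preserves overlaps, hence the Gaussian law of $(H_N,g_1,\ldots,g_L)$, and $U_k(\gamma x)=U_k(x)$ by backward induction. Acting simultaneously on $(H_N,g_1,\ldots,g_L,\si)$, it thus leaves both the density \eqref{e.density} and $S$ unchanged. These permutations act transitively on a slice, so $\bE[S\mid\si]$ is constant, and
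\begin{equation}\label{e.S}
 \Var(S)\le N/\kappa.
\end{equation}

\smallskip
\noindent\emph{Step 2: isolating one level.}
We write \eqref{e.ibp} for $G_{j,s}$ and for $G_{j+1,s}$, divide by the amplitudes, and subtract. Only the terms of level $j$ remain:
\[
 \bE[Sf]=-\frac NL\bE[Y_jf]+N\,\bE[r_\si\cdot\nabla_{X_j}f].
\]
The case $f=1$ allows us to center both $S$ and $Y_j$. By \eqref{e.S}, we obtain, whenever $|f|\le1$,
\begin{equation}\label{e.key}
 \bigl|\Cov(Y_j,f)-L\,\bE[r_\si\cdot\nabla_{X_j}f]\bigr|=\frac LN|\Cov(S,f)|\le\eta.
\end{equation}

\smallskip
\noindent\emph{Step 3: two test functions.}
We first take $f=Y_{j-1}$, which is a function of $\si$ and $X_{j-1}$ alone. Then \eqref{e.key} reads $|\Cov(Y_j,Y_{j-1})|\le\eta$, and therefore
\[
 \Var(Y_j)\le\Var(Y_j-Y_{j-1})+2\eta.
\]
By the Cauchy--Schwarz inequality, the martingale property and \eqref{e.p},
\[
 \bE\bigl[(Y_j-Y_{j-1})^2\bigr]\le\frac1N\sum_{i\in I_{N,s}}\bE\bigl[(M_{j,i}-M_{j-1,i})^2\bigr]=p_{j,s}-p_{j-1,s}.
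\]
Next we take $f=Y_j$. By Lemma~\ref{l.U} and since $j\ge1$, we have
\[
 L\,r_\si\cdot\nabla_{X_j}Y_j=L\,r_\si\cdot\nabla^2U_j(X_j)r_\si\ge\Var_{\pi_j}(r_\si),
\]
so \eqref{e.key} gives $\bE[\Var_{\pi_j}(r_\si)]\le\Var(Y_j)+\eta$. Using \eqref{e.replica} and $\bE Y_j=p_{j,s}$, we conclude that
\[
 \bE\bigl\langle(R_s-p_{j,s})^2\bigr\rangle_j=\bE[\Var_{\pi_j}(r_\si)]+\Var(Y_j)\le2(p_{j,s}-p_{j-1,s})+5\eta.
\]
The sum over $j$ telescopes, and $\sum_s\lambda_{N,s}=1$. This proves \eqref{e.conc}.

Finally, Taylor's formula at $p_j$ gives $|\bE\langle\xi(R)\rangle_j-\xi(p_j)|\le C\,\bE\langle|R-p_j|^2\rangle_j$, and the term $k=0$ in \eqref{e.derivatives} is at most $C/L$ in absolute value. Hence \eqref{e.hj} follows.
\end{proof}

\section{The initial condition}\label{s.initial}

We now study $F_m(0,q)$. We first recall how the free energy of one spin is expressed through martingales, and we then compare a slice with a system of independent spins.

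\subsection{One spin}

In this subsection the species is fixed, and we drop it from the notation, so that $T$ is a number and $\al$ is a single martingale. A \emph{profile} is an increasing right-continuous step function $\zeta:[0,T)\to(0,1]$. We define $\Phi=\Phi_\zeta$ by $\Phi(T,\cdot):=\log\cosh$ and, if $\zeta=\theta$ on $[v,v')$, by
\[
 \Phi(v,x):=\frac1\theta\log\E\exp\bigl(\theta\,\Phi(v',x+\sqrt2B(v'-v))\bigr).
\]
This function is continuous. On each step of $\zeta$, it is smooth, has bounded derivatives in $x$, and solves
\begin{equation}\label{e.pde}
 -\dr_v\Phi=\dr_x^2\Phi+\zeta(\dr_x\Phi)^2.
\end{equation}
As in Lemma~\ref{l.U}, the first two derivatives of $\Phi(v,\cdot)$ are $\E'[\dr_x\Phi]$ and $\E'[\dr_x^2\Phi]+\theta\Var'(\dr_x\Phi)$, where the primes refer to the tilted Gaussian law and $\Phi$ is evaluated at time $v'$. Since $\theta\le1$, the bounds
\begin{equation}\label{e.Phi}
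 0\le\dr_x^2\Phi\le1-(\dr_x\Phi)^2
\end{equation}
propagate from time $T$ to all times. In particular $0\le-\dr_v\Phi\le1$, so that
\begin{equation}\label{e.Phi.size}
 \log\cosh y\le\Phi(0,y)\le\log\cosh y+T.
\end{equation}
We set $\psi(\zeta,y):=T-\Phi_\zeta(0,y)$. The next lemma is known, see \cite{AC,JT} and \cite[Lemma~2.2]{Mou25}; we include its short proof.

\begin{lemma}[One-spin martingale formula]\label{l.spin}
For every profile $\zeta$, every $y\in\R$ and every $[-1,1]$-valued martingale $\al$,
\begin{equation}\label{e.spin}
 \psi(\zeta,y)\le c(\al)-y\al(0)+\int_0^T(1-\zeta)a_\al.
\end{equation}
Equality holds for a martingale $\al^{\zeta,y}$ such that, for any two profiles, almost surely,
\begin{equation}\label{e.stability}
 \sup_{v\le T}|\al^{\zeta,y}(v)-\al^{\zeta',y}(v)|\le C\|\zeta-\zeta'\|_{L^1}^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z(v):=y+\sqrt2B(v)+2\int_0^v\zeta\al$. By It\^o's formula and \eqref{e.pde}, the drift of $\Phi(v,Z(v))$ is $\zeta\al^2-\zeta(\al-\dr_x\Phi)^2$. Using also $\log\cosh x\ge ux-I(u)$ and $\E[\al(T)\al(v)]=a_\al(v)$, we get
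\begin{equation}\label{e.verification}
\begin{split}
 \Phi(0,y)&\ge\E\log\cosh Z(T)-\int_0^T\zeta a_\al\\
 &\ge y\al(0)+\E\bigl[\sqrt2\,\al(T)B(T)-I(\al(T))\bigr]+\int_0^T\zeta a_\al,
\end{split}
\end{equation}
which is \eqref{e.spin}. Now let $Z$ solve $\d Z=2\zeta\,\dr_x\Phi(v,Z)\,\d v+\sqrt2\,\d B$ with $Z(0)=y$; the drift is Lipschitz by \eqref{e.Phi}. Set $\al^{\zeta,y}(v):=\dr_x\Phi(v,Z(v))$. It\^o's formula and the $x$-derivative of \eqref{e.pde} show that this is a martingale. Its terminal value is $\tanh Z(T)$, so both inequalities in \eqref{e.verification} are equalities for it.

Let $\delta:=\|\zeta-\zeta'\|_{L^1}\le T$. The same argument, started from $(v,x)$, writes $\Phi_\zeta(v,x)$ as a maximum of functions that are $1$-Lipschitz in $\zeta\in L^1$. So $D:=\Phi_\zeta-\Phi_{\zeta'}$ satisfies $|D|\le\delta$, while $|\dr_x^2D|\le1$ by \eqref{e.Phi}. Taylor's formula with increment $2\sqrt\delta$ gives $|\dr_xD|\le2\sqrt\delta$. Writing $\al,Z$ and $\al',Z'$ for the two optimal pairs, we deduce that
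\[
 |\al(v)-\al'(v)|\le2\sqrt\delta+|Z(v)-Z'(v)|\le2\sqrt\delta+2\delta+2\int_0^v|\al-\al'|,
\]
and Gronwall's lemma gives \eqref{e.stability}.
\end{proof}

\subsection{A slice}

We restore the index $s$. To $q\in\cQ$ we attach the profiles $\zeta_{q,s}$, equal to $j/L$ on $[q_{j-1,s},q_{j,s})$ for $1\le j\le L$. They depend continuously on $q$ in $L^1$, and for every bounded measurable function $a$,
\begin{equation}\label{e.profile}
 \int_0^{T_s}(1-\zeta_{q,s})a=\frac1L\sum_{j=1}^{L-1}\int_0^{q_{j,s}}a.
\end{equation}

\begin{lemma}[Equivalence of ensembles]\label{l.slice}
Let $\Omega_m$ be a slice and $q\in\cQ$, and define
\[
 \Psi(y):=\sum_s\lambda_{N,s}\bigl(\psi_s(\zeta_{q,s},y_s)+y_sm_s\bigr),\qquad y\in\R^\sS.
\]
Then $F_m(0,q)\ge\Psi(y)$ for every $y$. If $|m_s|<1$ for all $s$, there is a $y$ such that
\[
 |y_s|\le\frac{T_s+\log2}{1-|m_s|}\quad\text{for all }s,\qquad
 F_m(0,q)\le\Psi(y)+\frac{|\sS|L\log(N+1)}N.
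\]
\end{lemma}

\begin{proof}
We run the construction of Section~\ref{s.levels} on the whole cube, starting from the deterministic energy $X_0(\si):=\sum_sy_s\sum_{i\in I_{N,s}}\si_i$, and we mark the resulting objects with a tilde. Write $\Phi_s:=\Phi_{\zeta_{q,s}}$. The recursion separates over the sites:
\[
 \widetilde U_j(X_j)=\sum_s\sum_{i\in I_{N,s}}\Phi_s\Bigl(q_{j,s},\ y_s+\sum_{k=1}^jb_{k,s}g_{k,i}\Bigr).
\]
So the density \eqref{e.density} factorizes, and the spins are independent under $\widetilde\bP$. By Lemma~\ref{l.U}, those of species $s$ have mean $\dr_x\Phi_s(0,y_s)$.

Let $U_j$ be the recursion on $\Omega_m$, and $D_j:=U_j(X_j|_{\Omega_m})-\widetilde U_j(X_j)$. We have $e^{D_L}=\widetilde\bP(\si\in\Omega_m\mid\cF_L)$, and \eqref{e.recursion} gives
\begin{equation}\label{e.D}
 e^{\frac jLD_{j-1}}=\widetilde\bE\bigl[e^{\frac jLD_j}\bigm|\cF_{j-1}\bigr].
\end{equation}
Hence $D_j\le0$ for every $j$. Since $X_0$ equals $N\lambda_N\cdot(ym)$ on $\Omega_m$, we also have $D_0=N(\Psi(y)-F_m(0,q))$, and the first claim follows.

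For the second, note that $e^{\frac jLD_{j-1}}\le e^{\frac{j-1}LD_{j-1}}$. Iterating \eqref{e.D} thus yields
\[
 \widetilde\bP(\si\in\Omega_m)=\widetilde\bE\,e^{D_L}\le\widetilde\bE\,e^{D_1/L}=e^{D_0/L}.
\]
By \eqref{e.Phi.size}, the function $x\mapsto\Phi_s(0,x)-m_sx$ is at least $(1-|m_s|)|x|-\log2$, and it is at most $T_s$ at the origin. It therefore has a minimizer $y_s$, which obeys the stated bound and satisfies $\dr_x\Phi_s(0,y_s)=m_s$. For this choice, the number of plus spins in species $s$ is binomial, and its mean is the integer prescribed by $\Omega_m$. An integer mean of a binomial law is also its mode, so $\widetilde\bP(\si\in\Omega_m)\ge(N+1)^{-|\sS|}$. This gives $D_0\ge-|\sS|L\log(N+1)$, as required.
\end{proof}

\section{The interpolation identity}\label{s.interp}

In this section, we prove \eqref{e.idea}. From now on,
\[
 L:=\lfloor N^{1/6}\rfloor,\qquad\kappa:=L^{-2},
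\]
so that $\eta\le1/L$ in Proposition~\ref{p.conc}, and the error in Lemma~\ref{l.slice} tends to zero. The trial overlaps range over the compact convex set
\[
 \cZ:=\bigl\{z=(z_1,\ldots,z_{L-1})\in(\R^\sS)^{L-1}:0\le z_1\le\cdots\le z_{L-1}\le\one\bigr\}.
\]
All terms $o(1)$ below tend to zero as $N\to\infty$, uniformly in the slice, in $q\in\cQ$ and in $z\in\cZ$.

\begin{proposition}[Interpolation identity]\label{p.interp}
For every large $N$ and every slice $\Omega_m$, there is a continuous map $Q:\cZ\to\cQ$ such that, for all $z\in\cZ$,
\begin{equation}\label{e.interp}
 F_m(t,0)=F_m(0,Q(z))+\frac1L\sum_{j=1}^{L-1}\bigl(t\xi(\lambda z_j)-Q_j(z)\cdot\lambda z_j\bigr)+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Let $t_N$ be the largest element of $[0,t]$ such that $t_N\nabla\xi(\lambda_N)+L^{-1}\one\le T$. Since $T_s>0$ and $T_s\ge t\dr_s\xi(\lambda)$ for all $s$, it exists for large $N$ and tends to $t$. The secant
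\[
 A(x,x'):=\int_0^1\nabla\xi(\theta x+(1-\theta)x')\,\d\theta
\]
satisfies $\xi(x')-\xi(x)=A(x,x')\cdot(x'-x)$. For $x,x'\ge0$, it is nonnegative and increasing in both arguments, because $\xi$ has nonnegative coefficients. Given $z\in\cZ$, we solve, backward in time,
\begin{equation}\label{e.ode}
 \dot q_j(\tau)=-A\bigl(\lambda_Nz_j,\ p_j(\tau,q(\tau))\bigr),\qquad q_j(t_N)=j\kappa\one,\qquad1\le j\le L-1.
\end{equation}
By \eqref{e.derivatives}, the right side is a smooth function of $(\sqrt\tau,q,z)$ as long as $q$ is in the interior of $\cQ$. By \eqref{e.p},
\[
 0\le-\dot q_1\le\cdots\le-\dot q_{L-1}\le\nabla\xi(\lambda_N).
\]
So the first $L-1$ increments of $q$ can only grow as $\tau$ decreases, while the last one is at least $T-t_N\nabla\xi(\lambda_N)-(L-1)\kappa\one\ge\kappa\one$. The solution thus stays in $\cQ^\kappa$, a compact subset of the interior of $\cQ$. It therefore exists on $[0,t_N]$, and $Q(z):=q(0)$ is continuous in $z$.

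By \eqref{e.derivatives}, \eqref{e.ode} and the secant identity, we have for $\tau>0$
\[
 \frac{\d}{\d\tau}\Bigl[F_m(\tau,q(\tau))-\frac1L\sum_{j=1}^{L-1}\bigl(\tau\xi(\lambda_Nz_j)+q_j(\tau)\cdot\lambda_Nz_j\bigr)\Bigr]
 =\dr_\tau F_m-\frac1L\sum_{j=1}^{L-1}\xi(p_j),
\]
which is at most $C/L$ in absolute value by \eqref{e.hj}. We integrate over $[0,t_N]$. Since $0\le q_j(t_N)\le L^{-1}\one$, the bound \eqref{e.lip} lets us replace $(t_N,q(t_N))$ by $(t,0)$, and we may replace $\lambda_N$ by $\lambda$ in the sum, all at a cost of $o(1)$.
\end{proof}

\section{Two fixed points}\label{s.proof}

We now prove Theorem~\ref{t.main}. After two preliminary remarks, we derive each bound from \eqref{e.interp} by a suitable choice of $z$. We equip $\cM_T$ with the uniform distance, that is, the essential supremum of $\max_s\sup_v|\al_s(v)-\al'_s(v)|$. It is complete for this distance. The maps $\al\mapsto\cC(\al)$, $(\al,z)\mapsto K_\al(z)$ and $\al\mapsto\cJ(\al)$ are continuous.

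\subsection{Preliminaries}

The first remark, as in \cite{BM}, is that one slice dominates:
\begin{equation}\label{e.gluing}
 \overline F_N=\min_m\bigl\{F_m(t,0)-\lambda_N\cdot(hm)\bigr\}+o(1),
\end{equation}
the minimum being over the $n\le(N+1)^{|\sS|}$ slices. To see this, let $\Lambda_m$ be the logarithm of the contribution of $\Omega_m$ to the sum defining $\overline F_N$. The logarithm of the whole sum lies between $\max_m\Lambda_m$ and $\max_m\Lambda_m+\log n$. By \eqref{e.zero}, the expression in braces is $-\E\Lambda_m/N$. Now, if $\Lambda_1,\ldots,\Lambda_n$ are $\ell$-Lipschitz functions of a standard Gaussian vector, then Gaussian concentration \cite[Theorem~5.5 and Section~2.5]{BLM} gives
\begin{equation}\label{e.max}
 \max_m\E\Lambda_m\le\E\max_m\Lambda_m\le\max_m\E\Lambda_m+\ell\sqrt{2\log n}.
\end{equation}
Here we can take $\ell^2=2tN\xi(\lambda_N)$, and \eqref{e.gluing} follows.

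The second remark concerns the quantity that appears when \eqref{e.interp} is combined with \eqref{e.spin} and \eqref{e.profile}, namely
\[
 E_\al(z,q):=\frac1L\sum_{j=1}^{L-1}\Bigl(t\xi(\lambda z_j)-\sum_s\lambda_s\int_0^{q_{j,s}}(z_{j,s}-a_{\al_s}(v))\,\d v\Bigr).
\]
Each integral is at most the integral of $(z_{j,s}-a_{\al_s})_+$ over $[0,T_s]$. As $a_{\al_s}$ is increasing, we obtain
\begin{equation}\label{e.young}
 E_\al(z,q)\ge\frac1L\sum_{j=1}^{L-1}K_\al(z_j),\quad\text{with equality if }z_{j,s}=a_{\al_s}(q_{j,s})\text{ for all }j,s.
\end{equation}

\subsection{The upper bound}

\begin{proposition}[Upper bound]\label{p.upper}
For every $\al\in\cM_T$, we have $\limsup_N\overline F_N\le\cJ(\al)$.
\end{proposition}

\begin{proof}
Replacing $\al$ by $(1-\varepsilon)\al$ and using the continuity of $\cJ$, we may assume that $|\al_s(0)|<1$ for all $s$. We choose slices whose magnetizations $m=m(N)$ converge to $\al(0)$. The vector $y$ in the second part of Lemma~\ref{l.slice} is then bounded, uniformly in $q$ and in large $N$, so that $y_s(m_s-\al_s(0))=o(1)$. Together with \eqref{e.spin} and \eqref{e.profile}, this lemma gives
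\[
 F_m(0,q)-\lambda_N\cdot(hm)\le\cC(\al)+\frac1L\sum_{j=1}^{L-1}\sum_s\lambda_s\int_0^{q_{j,s}}a_{\al_s}+o(1).
\]
By \eqref{e.gluing} and \eqref{e.interp}, it follows that for every $z\in\cZ$,
\[
 \overline F_N\le\cC(\al)+E_\al(z,Q(z))+o(1).
\]
The map $z\mapsto(a_{\al_s}(Q_{j,s}(z)))_{j,s}$ is continuous and sends $\cZ$ into itself. By Brouwer's theorem it has a fixed point $z$, for which equality holds in \eqref{e.young} with $q=Q(z)$. Since $\max K_\al\ge K_\al(0)=0$, we get $E_\al(z,Q(z))\le\max K_\al$.
\end{proof}

\subsection{The lower bound}

This time the martingale depends on $z$, and we need the points $z_j$ to be nearly optimal for the function $K$ that they themselves produce.

\begin{lemma}[Self-consistent maximizers]\label{l.select}
For every continuous map $z\mapsto\al^z$ from $\cZ$ to $\cM_T$, there is a $z\in\cZ$ such that
\[
 \frac1L\sum_{j=1}^{L-1}K_{\al^z}(z_j)\ge\max K_{\al^z}-\frac{C\log L}L.
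\]
\end{lemma}

\begin{proof}
For $z\in\cZ$, let $\mu^z$ be the probability measure on $[0,1]^\sS$ with density proportional to $x\mapsto\exp(LK_{\al^z}(x))$. Let $w^z_s:[0,1]\to[0,1]$ be the inverse of the distribution function of its $s$-th marginal. The density is positive and jointly continuous in $(z,x)$, so $z\mapsto(w^z(j/L))_{1\le j\le L-1}$ is a continuous map from $\cZ$ into itself. Let $z$ be a fixed point, and abbreviate $K:=K_{\al^z}$, $\mu:=\mu^z$, $w:=w^z$. The function $K$ is bounded by $C$ and $C$-Lipschitz, whatever the martingale. We claim that
\[
 \max K-\frac{C\log L}L\le\int K\,\d\mu\le\int_0^1K(w(r))\,\d r\le\frac1L\sum_{j=1}^{L-1}K(z_j)+\frac CL.
\]

The relative entropy of $\mu$ with respect to Lebesgue measure on $[0,1]^\sS$ is nonnegative, that is, $\int K\,\d\mu\ge L^{-1}\log\int e^{LK(x)}\,\d x$. Restricting the last integral to a cube of side $1/L$ that contains a maximizer of $K$ gives the first inequality.

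For the second, note that $w(r)$, with $r$ uniform on $[0,1]$, has the same marginals as $\mu$. The terms of $K$ that depend on one coordinate thus contribute equally to both sides. The remaining term $t\xi(\lambda x)$ is a nonnegative combination of monomials, and for each of them
\begin{align*}
 \int\prod_{i=1}^kx_{s_i}\,\d\mu
 &=\int_{[0,1]^k}\mu\bigl(x_{s_i}>u_i\text{ for all }i\bigr)\,\d u\\
 &\le\int_{[0,1]^k}\min_i\mu(x_{s_i}>u_i)\,\d u=\int_0^1\prod_{i=1}^kw_{s_i}(r)\,\d r.
\end{align*}
The last equality holds because the sets $\{r:w_{s_i}(r)>u_i\}$ are nested.

Finally, $w$ is increasing, so $K\circ w$ is bounded by $C$ and has total variation at most $C$. Since $z_j=w(j/L)$, the third inequality is a comparison with a Riemann sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
For each large $N$, let $m$ achieve the minimum in \eqref{e.gluing}, and let $Q$ be the map of Proposition~\ref{p.interp} for this slice. For $z\in\cZ$, let $\al^z_s$ be the optimal martingale of Lemma~\ref{l.spin} for the profile $\zeta_{Q(z),s}$ and the field $h_s$. By \eqref{e.stability}, the map $z\mapsto\al^z$ is continuous. We apply the first part of Lemma~\ref{l.slice} with $y=h$, and then the equality case of \eqref{e.spin} together with \eqref{e.profile}. Since $\psi_s(\cdot,h_s)$ is bounded by \eqref{e.Phi.size}, this gives
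\begin{align*}
 F_m(0,Q(z))-\lambda_N\cdot(hm)&\ge\sum_s\lambda_s\psi_s(\zeta_{Q(z),s},h_s)+o(1)\\
 &=\cC(\al^z)+\frac1L\sum_{j=1}^{L-1}\sum_s\lambda_s\int_0^{Q_{j,s}(z)}a_{\al^z_s}+o(1).
\end{align*}
By \eqref{e.gluing}, \eqref{e.interp} and \eqref{e.young}, we deduce that for every $z\in\cZ$,
\[
 \overline F_N\ge\cC(\al^z)+E_{\al^z}(z,Q(z))+o(1)\ge\cC(\al^z)+\frac1L\sum_{j=1}^{L-1}K_{\al^z}(z_j)+o(1).
\]
We take the point $z$ given by Lemma~\ref{l.select}, and call $\al^{(N)}$ the corresponding martingale. Then
\begin{equation}\label{e.lower}
 \overline F_N\ge\cJ(\al^{(N)})+o(1).
\end{equation}

It remains to pass to the limit. Consider a subsequence along which $\overline F_N$ tends to its lower limit. The profiles that define $\al^{(N)}$ are increasing and bounded, so by Helly's theorem they converge in $L^1$ along a further subsequence. By \eqref{e.stability}, the martingales $\al^{(N)}$ then form a Cauchy sequence, and they converge to some $\al^*\in\cM_T$. The continuity of $\cJ$, the bound \eqref{e.lower} and Proposition~\ref{p.upper} yield
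\[
 \cJ(\al^*)\le\liminf_{N\to\infty}\overline F_N\le\limsup_{N\to\infty}\overline F_N\le\inf_{\al\in\cM_T}\cJ(\al)\le\cJ(\al^*).
\]
This proves \eqref{e.main} and shows that $\al^*$ is a minimizer.
\end{proof}

\end{document}
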